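# A Short Existence Proof for Nonstationary Discounted Stochastic Games under Prospect Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the equilibrium existence theorem of Wu and Zhang for discounted decentralized stochastic games under prospect theory (PT). Every player has finitely many states and actions and controls a separate chain, whose transitions may vary with time. We attach one real number to each player, time, state and action. A threshold computed from these numbers serves as the value, and the excess over the threshold, once normalized, serves as the strategy. An explicit continuous map of a cube then has a fixed point, and one telescoping sum shows that it gives a Markov equilibrium for the given initial state. The only nonelementary tool is Brouwer's theorem. As in the original construction, an equilibrium for all initial states is obtained by letting the players use the initial system state. A smart grid example shows that this information is necessary.

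**Keywords:** decentralized stochastic game, prospect theory, Markov equilibrium, Brouwer's theorem

## 1 Introduction

Existence proofs for discounted stochastic games usually take one of two routes: 1) a fixed point of a best response correspondence; 2) a fixed point of a continuous map. The first goes back to Fink [6]. The second is the route of Nash [14] for static games. We take the second for decentralized games, in which the players have independent state processes and interact only through payoffs, as in Altman et al. [1].

Under PT [12], a player transforms payoffs by a valuation function and probabilities by a weighting function. Etesami et al. [5] study decentralized games with such players under the average criterion. Wu and Zhang [17, Theorem 1] prove existence under the discounted criterion, with nonstationary transitions. They describe the attainable state-action marginals by linear equations and recover a strategy from each solution. They then verify compactness, convexity and continuity of the discounted payoffs, and apply the Kakutani-Fan-Glicksberg theorem to the best response correspondence. History-dependent deviations are handled by a nonstationary version of [15, Theorem 5.5.1]. We know of no other proof of their theorem.

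For related models, Guo and Wen [9] treat nonstationary games under a probability criterion through a comparison theorem and optimality equations. Deng et al. [4] adapt Nash's map to stationary discounted games, and Barakat et al. [2] apply Brouwer's theorem to a projected gradient map for stationary games with differentiable concave utilities. These proofs work with the infinite-horizon payoff as a function of the strategies. They must establish its regularity, and the last two also need a policy improvement or gradient domination result to identify fixed points with equilibria. In our map, each coordinate is a finite formula in finitely many variables, and the fixed point equation is already the optimality condition.

The construction adapts several known ideas. Storing a mixed action and its payoffs in one vector comes from Kohlberg and Mertens [13]. Related devices are the fixed point map of Gül et al. [8], the normal map of Robinson [16] and, for stochastic games, the method of Govindan and Wilson [7]. Herings and Peeters [10] represent a probability and its multiplier through the positive and negative parts of one variable. Freezing the other players' marginals to obtain a Markov decision process is done in [5, 17] and in anonymous sequential games [11]. The telescoping verification is standard in dynamic programming [15]. What we add is to replace the projection onto the simplex by an explicit threshold, and to use the same threshold as the continuation value.

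The contributions are the following.

1. We prove the theorem of [17], under its original hypotheses, from Brouwer's theorem. The proof needs no correspondence, no description of the attainable marginals, no reduction to Markov deviations and no continuity of the discounted payoff.
2. We show that the equilibrium for all initial states must in general depend on the whole initial system state, as the one constructed in [17] does.

Section 2 recalls the model, and Section 3 contains the entire existence proof. Section 4 gives the smart grid example, and Section 5 concludes.

## 2 The Model of Stochastic Games

**Notation:** We write $y^+:=\max\{y,0\}$, and $\mathbb I(\cdot)$ for the indicator function. An empty product equals $1$.

The players form the set $N:=\{1,\dots,n\}$, and time runs through $T:=\{1,2,\dots\}$. The game of [17] is

$$
\left\{\left(S_i,A_i,r_i,q_t^i,w_i,v_i\right)_{i\in N,\,t\in T},\ \beta\right\},\tag{1}
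$$

with the following data.

1. $S_i$ and $A_i$ are the nonempty finite sets of states and actions of player $i$. Put $\boldsymbol S:=\prod_iS_i$ and $\boldsymbol A:=\prod_iA_i$.
2. $r_i:\boldsymbol S\times\boldsymbol A\to\mathbb R$ is the payoff function.
3. $q_t^i(y|s,a)$ is the probability that player $i$ moves from $s$ to $y$ after taking action $a$ at time $t$. Different players move independently.
4. The weighting function $w_i:[0,1]\to[0,1]$ is continuous. The valuation function $v_i:\mathbb R\to\mathbb R$ is arbitrary.
5. Payoffs are discounted by $\beta\in(0,1)$.

**Definition 1.** A *strategy* $\pi^i$ of player $i$ assigns a probability distribution $\pi_t^i(\cdot|h_t)$ on $A_i$ to each $t\in T$ and each own history $h_t=(s_1,a_1,\dots,s_t)\in(S_i\times A_i)^{t-1}\times S_i$. It is *Markov* if this distribution depends only on $t$ and $s_t$. Let $\Pi_i$ be the set of all strategies of player $i$, and let $\boldsymbol\Pi:=\prod_i\Pi_i$.

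An initial state $x^i$ and a strategy $\pi^i$ determine the law of the states $X_t^i$ and actions $A_t^i$ of player $i$:

$$
\mathbb P_{x^i}^{\pi^i}\left(X_k^i=s_k,A_k^i=a_k,\ k\le t\right)
=\mathbb I(s_1=x^i)\prod_{k=1}^{t}\pi_k^i(a_k|h_k)\prod_{k=1}^{t-1}q_k^i(s_{k+1}|s_k,a_k).\tag{2}
$$

The corresponding expectation is $\mathbb E_{x^i}^{\pi^i}$. For $\boldsymbol x\in\boldsymbol S$ and $\boldsymbol\pi=(\pi^i,\boldsymbol\pi^{-i})\in\boldsymbol\Pi$, the discounted payoff of player $i$ under PT is

$$
\begin{aligned}
V_i(\boldsymbol x,\pi^i,\boldsymbol\pi^{-i}):=\sum_{t=1}^\infty\beta^{t-1}\sum_{\boldsymbol s\in\boldsymbol S,\,\boldsymbol a\in\boldsymbol A}
&v_i(r_i(\boldsymbol s,\boldsymbol a))\,\mathbb P_{x^i}^{\pi^i}(X_t^i=s^i,A_t^i=a^i)\\
&\cdot w_i\Big(\prod_{j\ne i}\mathbb P_{x^j}^{\pi^j}(X_t^j=s^j,A_t^j=a^j)\Big).
\end{aligned}\tag{3}
$$

**Definition 2.**

(a) For $\boldsymbol x\in\boldsymbol S$, a profile $\boldsymbol\pi\in\boldsymbol\Pi$ is an *$\boldsymbol x$-Nash equilibrium* if

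$$
V_i(\boldsymbol x,\gamma^i,\boldsymbol\pi^{-i})\le V_i(\boldsymbol x,\pi^i,\boldsymbol\pi^{-i}),\qquad\forall i\in N,\ \gamma^i\in\Pi_i.
$$

(b) A rule that prescribes a profile $\boldsymbol\pi_{\boldsymbol x}\in\boldsymbol\Pi$ for each initial system state $\boldsymbol x$ is a *Nash equilibrium* if $\boldsymbol\pi_{\boldsymbol x}$ is an $\boldsymbol x$-Nash equilibrium for every $\boldsymbol x\in\boldsymbol S$.

**Remark 1.** Part (b) describes exactly the Nash equilibrium constructed in [17, equation (15)]. That paper regards the rule as an element of $\boldsymbol\Pi$. Taken literally, this would require player $i$ to use only the coordinate $x^i$ of $\boldsymbol x$. Under that reading the existence assertion is false, as Proposition 1 shows. Part (a) is not affected.

## 3 The Existence of Nash Equilibria

Fix an initial state $\boldsymbol x\in\boldsymbol S$. We collect the terms of (3) that player $i$ does not control:

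$$
c_t^i(s^i,a^i;\boldsymbol\pi^{-i}):=\sum_{\substack{s^j\in S_j,\,a^j\in A_j\\ j\ne i}}v_i(r_i(\boldsymbol s,\boldsymbol a))\,
w_i\Big(\prod_{j\ne i}\mathbb P_{x^j}^{\pi^j}(X_t^j=s^j,A_t^j=a^j)\Big).\tag{4}
$$

Then $|c_t^i|\le K:=\max_{j\in N}\sum_{\boldsymbol s,\boldsymbol a}|v_j(r_j(\boldsymbol s,\boldsymbol a))|$, and (3) reads

$$
V_i(\boldsymbol x,\gamma^i,\boldsymbol\pi^{-i})=\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E_{x^i}^{\gamma^i}\left[c_t^i(X_t^i,A_t^i;\boldsymbol\pi^{-i})\right],\qquad\forall\gamma^i\in\Pi_i.\tag{5}
$$

Brouwer's theorem [3] states that every continuous map of a finite-dimensional cube $[-M,M]^m$ into itself has a fixed point. We need its classical extension to countably many coordinates, and include the proof.

**Lemma 1.** *Let $I$ be countably infinite, let $M>0$, and give $Z:=[-M,M]^I$ the topology of coordinatewise convergence. Every continuous map $F:Z\to Z$ has a fixed point.*

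*Proof:* Identify $I$ with $\{1,2,\dots\}$. Apply Brouwer's theorem to the first $m$ coordinates, with the others set to $0$. This gives $z^{(m)}\in Z$ with $F_k(z^{(m)})=z_k^{(m)}$ for all $k\le m$. A diagonal subsequence converges coordinatewise to some $z\in Z$, and continuity gives $F_k(z)=z_k$ for every $k$. $\Box$

**Theorem 1** (Wu and Zhang [17]). *For every $\boldsymbol x\in\boldsymbol S$, game (1) with criterion (3) has a Markov $\boldsymbol x$-Nash equilibrium. Consequently, it has a Nash equilibrium.*

*Proof:* Let $M:=(K+2)/(1-\beta)$. Let $Z$ be the cube of all arrays $z=(z_t^i(s,a))$ with entries in $[-M,M]$, indexed by $i\in N$, $t\in T$, $s\in S_i$ and $a\in A_i$. For $z\in Z$, define

$$
u_t^i(s):=\max_{b\in A_i}z_t^i(s,b)-1,\qquad
p_t^i(s,a):=\left(z_t^i(s,a)-u_t^i(s)\right)^+,\qquad
\pi_t^i(a|s):=\frac{p_t^i(s,a)}{\sum_{b\in A_i}p_t^i(s,b)}.\tag{6}
$$

Since $\max_ap_t^i(s,a)=1$, the denominator is at least $1$, and $\boldsymbol\pi$ is a Markov profile. Put

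$$
F(z)_t^i(s,a):=p_t^i(s,a)+c_t^i(s,a;\boldsymbol\pi^{-i})+\beta\sum_{y\in S_i}q_t^i(y|s,a)\,u_{t+1}^i(y).\tag{7}
$$

The absolute value of (7) is at most $1+K+\beta(M+1)\le M$, so $F$ maps $Z$ into $Z$. Each quantity in (6) is a continuous function of finitely many entries of $z$. By (2), the probabilities in (4) are polynomials in these quantities. As $w_i$ is continuous, so is $F$.

By Lemma 1, we may choose $z$ with $F(z)=z$. Subtracting $p_t^i(s,a)$ in (7) and using the identity $\xi-(\xi-\eta)^+=\min\{\xi,\eta\}$, we get

$$
c_t^i(s,a;\boldsymbol\pi^{-i})+\beta\sum_{y\in S_i}q_t^i(y|s,a)\,u_{t+1}^i(y)=\min\left\{z_t^i(s,a),\,u_t^i(s)\right\}.\tag{8}
$$

The right side is at most $u_t^i(s)$. It equals $u_t^i(s)$ whenever $\pi_t^i(a|s)>0$, because then $z_t^i(s,a)>u_t^i(s)$.

Now take any $i\in N$ and any history-dependent $\gamma^i\in\Pi_i$. Evaluate (8) at $(X_t^i,A_t^i)$ and take expectations. By (2), the conditional law of $X_{t+1}^i$ given $(X_t^i,A_t^i)$ is $q_t^i(\cdot|X_t^i,A_t^i)$, so

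$$
\mathbb E_{x^i}^{\gamma^i}\left[c_t^i(X_t^i,A_t^i;\boldsymbol\pi^{-i})\right]\le
\mathbb E_{x^i}^{\gamma^i}\left[u_t^i(X_t^i)\right]-\beta\,\mathbb E_{x^i}^{\gamma^i}\left[u_{t+1}^i(X_{t+1}^i)\right].
$$

Equality holds for $\gamma^i=\pi^i$, since then $\pi_t^i(A_t^i|X_t^i)>0$ almost surely. Multiply by $\beta^{t-1}$ and sum over $t$. The right side telescopes, and its remainder tends to $0$ because $|u_t^i|\le M+1$. By (5),

$$
V_i(\boldsymbol x,\gamma^i,\boldsymbol\pi^{-i})\le u_1^i(x^i)=V_i(\boldsymbol x,\pi^i,\boldsymbol\pi^{-i}).
$$

Thus $\boldsymbol\pi$ is a Markov $\boldsymbol x$-Nash equilibrium. Choosing one such profile for each $\boldsymbol x\in\boldsymbol S$ gives a Nash equilibrium. $\Box$

**Remark 2.**

(a) Maximizing (8) over $a$ gives

$$
u_t^i(s)=\max_{a\in A_i}\Big\{c_t^i(s,a;\boldsymbol\pi^{-i})+\beta\sum_{y\in S_i}q_t^i(y|s,a)\,u_{t+1}^i(y)\Big\}.
$$

This is consistent with the observation in [17] that probability weighting destroys the usual optimality equation of the game. The equation above involves only the state of player $i$, and its coefficients depend on $\boldsymbol x$ and on the other players' decision rules at all times up to $t$.

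(b) The proof also treats the variants in [17, Remark 4].

- For time-dependent payoffs $r_t^i$ with $v_i\circ r_t^i$ uniformly bounded, take a supremum over $t$ in the definition of $K$.
- For nonempty admissible action sets $A_t^i(s)\subset A_i$, restrict all indices, sums and maxima to admissible actions.
- For the undiscounted criterion with finite horizon $\bar T$, replace $c_t^i$ by $\beta^{1-t}c_t^i$ for $t\le\bar T$ and by $0$ afterwards, and replace $K$ by $\beta^{1-\bar T}K$.

(c) Suppose that every $S_i$ is a singleton and that $w_i$ and $v_i$ are identity maps. Then the first-stage mixed actions of a Markov $\boldsymbol x$-Nash equilibrium form an equilibrium of the static game $(A_i,r_i)_{i\in N}$. Hence Theorem 1 contains Nash's theorem, and our proof rests on the same fixed point theorem as [14].

## 4 An Application in the Smart Grid

Theorem 1 applies to the prosumer games of [17, Section 5], where the state is stored energy and the price depends on all demands. We use a small game of this kind to justify Remark 1. Its satisfaction function and pricing rule are those of [17, Section 5.2].

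1. Prosumer 1 has no storage and decides whether to buy and consume one unit. Thus $S_1=\{0\}$, $A_1=\{0,1\}$, and the demand is $d^1=a^1$.
2. Prosumer 2 consumes nothing and fills a battery of capacity one. Thus $S_2=\{0,1\}$, $A_2=\{0\}$, the demand is $d^2=1-s^2$, and $q_t^2(1|s^2,0)=1$.
3. The payoffs are $r_i(\boldsymbol s,\boldsymbol a)=\ln(1+a^i)-d^i\cdot\frac{d^i}{d^1+d^2}$, with $0/0:=0$.
4. The functions $w_i$ and $v_i$ are identity maps, and $\beta\in(0,1)$ is arbitrary.

**Proposition 1.** *In this game, no single profile in $\boldsymbol\Pi$ is an $\boldsymbol x$-Nash equilibrium for both $\boldsymbol x=(0,0)$ and $\boldsymbol x=(0,1)$.*

*Proof:* We have $r_1(\boldsymbol s,\boldsymbol a)=a^1\kappa(s^2)$, where $\kappa(0)=\ln2-\frac12>0$ and $\kappa(1)=\ln2-1<0$. For $\pi^1\in\Pi_1$, put $\theta_t:=\mathbb P_0^{\pi^1}(A_t^1=1)$, which does not depend on $x^2$. The battery is full from time $2$ on, so

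$$
V_1\left((0,x^2),\pi^1,\pi^2\right)=\theta_1\,\kappa(x^2)+\kappa(1)\sum_{t=2}^\infty\beta^{t-1}\theta_t.
$$

Every sequence $(\theta_t)$ in $[0,1]$ arises from a Markov strategy. Hence a best response has $\theta_1=1$ when $x^2=0$, and $\theta_1=0$ when $x^2=1$. No strategy satisfies both conditions. $\Box$

In the Nash equilibrium given by Theorem 1, prosumer 1 consumes at time $1$ exactly when the other prosumer's battery is initially empty, and never consumes afterwards.

## 5 Conclusions

We have derived the existence theorem of Wu and Zhang from one explicit map of a cube. At a fixed point, equation (8) bounds the payoff of every history-dependent deviation and shows that the Markov strategy in (6) attains the bound. PT enters only through the boundedness and continuity of the coefficients (4). The argument therefore applies to any other evaluation of the opponents' behavior that has these two properties and the form (5). Like the original proof, it is nonconstructive, and we make no claim that the iterates of $F$ converge.
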